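# Two Combs: A Short Proof of the VC Dimension Bound for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering can produce clusters of very intricate shapes. Shaham et al. (2018) made this precise by showing that its VC dimension on $n$ points in $\mathbb{R}^d$, $d\ge 3$, is at least $n/10$. In this paper we give a simpler proof of their theorem. We place the points to be shattered on a line, attach each of them to one of two combs in the integer lattice, and obtain the signs of the second Laplacian eigenvector from a single inequality and compactness. The proof needs no balanced partitions, spanning trees, or quantitative bounds on the eigenvector. It also applies in the plane, and improves the bound to $\lfloor (n+2)/6\rfloor$.

## 1 Introduction

A basic question about a clustering method is which partitions it can express. With two clusters, $k$-means always cuts the data along a hyperplane. Spectral clustering instead splits the data by the signs of an eigenvector of a graph Laplacian, and its clusters can follow long, winding chains of points.

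This flexibility matters when a neural network is trained to reproduce spectral clustering, as in SpectralNet (Shaham et al., 2018). Theorem 4.1 of that paper states that spectral clustering on $n$ points has VC dimension at least $n/10$ whenever $d\ge3$. In the worst case, therefore, the network must grow with the dataset.

In this work we derive the theorem from the configuration in Figure 1. The points to be shattered lie between two horizontal rows, and each is tied by one extra point to the row that matches its label. Joining points at distance 1 gives a graph with two components. As the scale of the Gaussian affinity tends to zero, the second eigenvector approaches a vector that is constant on each component. Its entries sum to zero, so the two constants have opposite signs.

```
  2     +  +  +  +  +  +  +  +  +
  1     +                 +
  0    [+]   [-]   [-]   [+]   [-]
 -1           -     -           -
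 -2     -  -  -  -  -  -  -  -  -
```

**Figure 1:** The two combs for the labels $(+,-,-,+,-)$, with heights shown on the left. The bracketed points are the ones being shattered. Changing a label moves a single point between heights $1$ and $-1$.

## 2 Related work

The only earlier proof of the bound known to us is that of Shaham et al. (2018, Appendix C), which rests on three lemmas. The first starts from a planar grid and pads the two classes to equal size. It then copies them to two parallel planes, inserts midpoints, and subdivides two minimal spanning trees, whose lengths have to be bounded. The second bounds the spread of the eigenvector within each class. The third converts this bound into a statement about signs, by a variance computation that uses the equal class sizes.

We owe the overall plan to that proof: connect one class from above and the other from below, and then shrink the scale. Our combs replace its first lemma by an explicit list of points. A passage to the limit replaces the other two, and works for classes of any sizes.

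The spectral principle we use is well known. The null vectors of a graph Laplacian are constant on connected components, and spectral clustering is often explained as a perturbation of this case; see Ng et al. (2002) and von Luxburg (2007, Proposition 2 and Section 7). Our test vector is the standard one for RatioCut (von Luxburg, 2007, Section 5.1). Hofmeyr (2018) shows, using path estimates and matrix perturbation bounds, that spectral clustering converges to maximum margin clustering as the scale tends to zero. Our Lemma A.3 is a qualitative two-cluster form of that result. We claim no novelty for its statement, and we prove it directly.

## 3 Theoretical analysis

We work in the setting of Shaham et al. (2018). Given a set $X\subset\mathbb{R}^d$ of $n\ge2$ points and a scale $\sigma>0$, let
$$W_{x,z}=\exp\left(-\frac{\|x-z\|^2}{2\sigma^2}\right),\qquad x,z\in X,$$
and let $D$ be the diagonal matrix of row sums of $W$. A *second eigenvector* is a unit eigenvector of the Laplacian $D-W$ for its second smallest eigenvalue. By the Rayleigh–Ritz principle, the second eigenvectors are exactly the minimizers of
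$$y^T(D-W)y=\sum_{\{x,z\}\subseteq X}W_{x,z}(y_x-y_z)^2 \tag{1}$$
over the compact set $K=\{y\in\mathbb{R}^X:\ 1^Ty=0,\ \|y\|=1\}$.

Let $\mathcal{F}_{n,d}$ be the class of binary functions obtained by thresholding such a vector at zero. Thus $\mathcal{F}_{n,d}$ shatters $p_1,\ldots,p_m$ if, for every labeling $\varepsilon\in\{\pm1\}^m$, there are an $n$-point set $X$ containing $p_1,\ldots,p_m$, a scale $\sigma$, and a second eigenvector whose sign at each $p_i$ is $\varepsilon_i$. As in the original theorem, the other points of $X$ may depend on the labeling.

**Theorem 3.1.** *For all $d\ge2$ and $n\ge2$,*
$$\operatorname{VC\,dim}(\mathcal{F}_{n,d})\ \ge\ \max\left\{1,\left\lfloor\frac{n+2}{6}\right\rfloor\right\}\ \ge\ \frac{n}{10}.$$

The complete proof is in Appendix A and has two steps. First we check that the combs of Figure 1 are connected, do not touch, and need only $6m-2$ points. Then we compare the second eigenvector with a vector that is constant on each comb. Measured in units of the affinity at distance 1, the loss (1) of that vector tends to zero with $\sigma$. This forces the entries of the eigenvector at neighboring points to agree in the limit.

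Bounds on network size follow as in Corollary 4.2 of Shaham et al. (2018). For example, their bound for finite-precision weights takes the following form.

**Corollary 3.2.** *Let $d\ge2$ and $n\ge2$. Suppose that a fixed architecture with $w$ weights, each taking one of $q\ge2$ values, can represent every function in $\mathcal{F}_{n,d}$. Then $w\log_2 q\ge\lfloor(n+2)/6\rfloor$.*

*Proof.* The architecture computes at most $q^w$ functions. By Theorem 3.1, it realizes all $2^m$ labelings of some $m=\lfloor(n+2)/6\rfloor$ points. $\square$

## 4 Conclusions

We have reduced the linear lower bound on the VC dimension of spectral clustering to two facts. Any labeling of evenly spaced points on a line extends to a pair of separated combs, and at a small scale the second eigenvector tells these combs apart. Besides being shorter, the argument gives a better constant and shows that a third dimension is unnecessary.

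## Appendix A: Section 3 proofs

### A.1 Preliminaries

We need one geometric lemma and one spectral lemma.

**Definition A.1.** Two distinct points of a finite set $X\subset\mathbb{R}^d$ are *neighbors* if their distance is at most 1. The *components* of $X$ are the connected components of the graph that joins neighbors.

**Lemma A.2.** *Let $m\ge1$ and $n\ge6m-2$, and put $p_i=(2i,0)$ for $i=1,\ldots,m$. For every $\varepsilon\in\{\pm1\}^m$ there is an $n$-point set $X\subset\mathbb{Z}^2$ with exactly two components $S$ and $T$, such that $p_i\in S$ if $\varepsilon_i=1$ and $p_i\in T$ if $\varepsilon_i=-1$.*

*Proof.* Let $r=n-(6m-2)$, and let $X=S\cup T$ consist of the lattice points
$$
\begin{aligned}
S&=\{(j,2):\ 2\le j\le 2m+r\}\ \cup\ \{(2i,0),\,(2i,1):\ \varepsilon_i=1\},\\
T&=\{(j,-2):\ 2\le j\le 2m\}\ \cup\ \{(2i,0),\,(2i,-1):\ \varepsilon_i=-1\}.
\end{aligned}
$$
Then $|X|=(2m+r-1)+(2m-1)+2m=n$. Each of $S$ and $T$ is a nonempty row with teeth attached, so it is connected. Since $S$ lies on or above the horizontal axis and $T$ on or below it, a pair of neighbors in $S\times T$ would have to include a point $p_i$ of the axis. But the only neighbor of $p_i$ is $(2i,\varepsilon_i)$, which belongs to the same set as $p_i$. $\square$

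**Lemma A.3.** *Suppose that $X$ has exactly two components $S$ and $T$. Then for all sufficiently small $\sigma$, every second eigenvector is strictly positive on one component and strictly negative on the other.*

*Proof.* Multiplying (1) by $e^{1/(2\sigma^2)}$, we see that the second eigenvectors are the minimizers over $K$ of
$$f_\sigma(y)=\sum_{\{x,z\}\subseteq X}\exp\left(\frac{1-\|x-z\|^2}{2\sigma^2}\right)(y_x-y_z)^2 .$$
Here neighbors have weight at least 1, and all other weights tend to 0 as $\sigma\to0$.

The vectors in $K$ that are constant on $S$ and on $T$ are $\pm u$, where $u$ is the normalization of $|T|\,1_S-|S|\,1_T$. Neighbors contribute nothing to $f_\sigma(u)$. Hence, for any second eigenvector $y^\sigma$ at scale $\sigma$ and any neighbors $x,z$,
$$(y^\sigma_x-y^\sigma_z)^2\ \le\ f_\sigma(y^\sigma)\ \le\ f_\sigma(u)\ \longrightarrow\ 0\qquad(\sigma\to0). \tag{2}$$

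Suppose that the conclusion fails for some sequence of second eigenvectors $y^\sigma$ with $\sigma\to0$. By compactness, a subsequence converges to some $y\in K$. By (2), $y$ takes equal values at neighbors. It is therefore constant on $S$ and on $T$, so $y=\pm u$. Since $u$ is positive on $S$ and negative on $T$, all late terms of the subsequence satisfy the conclusion, a contradiction. $\square$

### A.2 Proof of Theorem 3.1

*Proof.* Regard $\mathbb{R}^2$ as a coordinate plane of $\mathbb{R}^d$. Let $n\ge4$ and $m=\lfloor(n+2)/6\rfloor\ge1$, so that
$$6m-2\ \le\ n\ \le\ 6m+3\ \le\ 10m.$$
Given a labeling $\varepsilon$ of $p_1,\ldots,p_m$, take $X=S\cup T$ from Lemma A.2 and a second eigenvector $y$ at a sufficiently small scale. By Lemma A.3, one of the second eigenvectors $\pm y$ is positive on $S$ and negative on $T$, so it has sign $\varepsilon_i$ at every $p_i$. Hence these $m\ge n/10$ points are shattered.

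For $n=2,3$ only one point has to be shattered. The first $n$ of the points $(0,0),(2,0),(3,0)$ form a set with two components, so by Lemma A.3 the vectors $\pm y$ give both labels to $(0,0)$. $\square$

## Appendix B: Technical details

The proof above does not use the following remarks.

**Sign of the eigenvector.** In Lemma A.3 the second eigenvalue is simple, because an eigenspace of dimension two or more would contain a unit vector with a zero entry. The eigenvector is therefore unique up to sign. If the sign is fixed by requiring the first entry to be positive, it suffices to list a point of $S$ first.

**Fixed scale.** Like the original theorem, Theorem 3.1 remains true when $\sigma$ is prescribed in advance. There are finitely many labelings, so a single scale $\sigma_0$ serves all of them. Multiplying all points by $\sigma/\sigma_0$ gives the same affinities at scale $\sigma$.

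**An explicit scale.** For the combs, any $\sigma$ with $t=e^{-1/(2\sigma^2)}\le 1/(4n^5)$ works. This follows from a path estimate like those of Shaham et al. (2018) and Hofmeyr (2018). Distinct lattice points that are not neighbors have weight at most $t$ in $f_\sigma$, and $\sum_{\{x,z\}}(u_x-u_z)^2=n$, so $f_\sigma(u)\le nt$. By (2), the entries of $y^\sigma$ at neighbors differ by at most $1/(2n^2)$. Thus $y^\sigma$ varies by less than $1/(2n)$ on each comb. Since $1^Ty^\sigma=0$ and $\sum_x|y^\sigma_x|\ge1$, some entry is at least $1/(2n)$ and some entry is at most $-1/(2n)$. The eigenvector is then positive on the whole comb containing the first entry, and negative on the whole comb containing the second.
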